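\documentclass[a4paper,10pt]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rmq}[theo]{Remark}
\newtheorem*{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hM}{\hat{\mathcal{M}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Refitting on a random model collection: oracle inequalities without the multiplicative $\log p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Lasso-MLE procedure builds a short list of models from the data, refits each of them by maximum likelihood, and selects one. The known oracle inequalities for such random collections lose a factor $\log p$ against the best refitted estimator. We show that this factor can be removed, and we exhibit a regime where it cannot.

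In Gaussian linear regression with known variance, for every design and every mean vector, we select a refitted Lasso estimator whose risk is at most $1+\eps$ times the expected smallest loss on the grid, plus a polylogarithmic term. The same holds for any data-driven list of supports, if $\eps$ times the dimension is added to the loss. For mixtures of Gaussian regressions with means of size $o(\sqrt{\log n})$, we obtain a Kullback-Leibler oracle inequality with leading constant one, in which the usual penalty is essentially replaced by its square root. When the means can be of order $\sqrt{\log n}$, two clusters are enough to make the cost $\log p$ per variable necessary, whatever the estimator.
\end{abstract}
\maketitle

\section{Introduction}

When the number $p$ of covariates is large, one cannot fit a model on every subset of variables. A common way out is to let the Lasso \cite{Tib} propose a short list of subsets, to refit each of them by maximum likelihood, and to choose one of the refitted estimators. Devijver \cite{Dev} studied this Lasso-MLE procedure for finite mixtures of Gaussian regressions, after Meynet and Maugis-Rabusseau \cite{MM} had done so for Gaussian mixtures. The difficulty is that the list $\hM$ is random: it comes from the same data as those used for the final choice. Without any eigenvalue condition on the design, the main theorem of \cite{Dev} bounds the Jensen-Kullback-Leibler risk of a penalized choice by a quantity of the form
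\begin{equation}\label{old}
C\,E\Big[\inf_{m\in\hM}\Big\{\inf_{t\in S_m}KL(s_0,t)+\frac{D_m\log(np)}{n}\Big\}\Big],
\end{equation}
where $D_m$ is the dimension of the model $S_m$.

The factor $\log p$ in \eqref{old} is the price of a search through all subsets, and for such a search it is unavoidable \cite{FG}. But the list is short, and the natural benchmark, which is also the one named in the introduction of \cite{Dev}, is the best refitted estimator of the list. Its variance term can be as small as $D_m/n$. Can one do as well as this estimator? To our knowledge, this is open even for a single linear regression.

Let us review what is known. For fixed families of projections or of affine estimators, one can match the best of $N$ estimators up to an additive term of order $\log N$ \cite{LB,Bel18,Peng}. Bellec and Zhang \cite{BZ} prove oracle inequalities for Lipschitz estimators, such as the Lasso itself. A refitted estimator is discontinuous, and these results do not apply to it. Its degrees of freedom are studied in \cite{MH}, and its rates in \cite{BC,CLS}. For data-driven supports, the closest results are those of Baraud, Giraud and Huet \cite{BGH} and of Bellec \cite{Bel16}. The latter has leading constant one in front of the bias. Both keep a term of order $|J|\log(ep/|J|)$ for a support $J$, as in \eqref{old}.

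Here is our main result. Observe $Y\sim N(f,I_n)$, and let $\hat f_\lambda$ be the least squares refit on the support of the Lasso, for $\lambda$ in a grid $G$. We construct $\hat\lambda\in G$ such that, for every design and every $f\in\R^n$,
$$E\|\hat f_{\hat\lambda}-f\|^2\le(1+\eps)\,E\min_{\lambda\in G}\|\hat f_\lambda-f\|^2+C_\eps\log^6(2np|G|).$$
The minimum is inside the expectation: the competitor knows both $f$ and the data. The remainder does not depend on the sizes of the supports. The rule is therefore asymptotically optimal as soon as the oracle loss is large compared with a fixed power of the logarithm.

Two facts lead to this inequality. First, for any random collection, the excess over $1+\eps$ times the oracle loss can be reduced to the \emph{square root} of the classical penalized bound, up to logarithms. Secondly, the refitted Lasso cannot be lucky: for every design, its loss is at least the dimension of its model, up to logarithms. We then turn to mixtures. A square root bound holds there too, for the Kullback-Leibler risk and with leading constant one, if the cluster means are $o(\sqrt{\log n})$. This restriction is sharp. With means of order $\sqrt{\log n}$, no estimator avoids the cost $\log p$ per variable which appears in \cite{Dev}.

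Our procedure uses sample amplification, introduced by Axelrod, Garg, Sharan and Valiant \cite{AGSV}. It is shown in \cite{AGHSV} that the error made in simulating one more observation is governed by the square root of an estimation risk, in particular for sparse Gaussian means. The shuffling simulator of Section \ref{proofmix} is taken from there. The closest work in method is that of Feldman, Kale, Majid and Talwar \cite{FKMT}. They use amplified samples to drive multiplicative weights updates, in order to estimate the mean of a function which depends on the sample. Theorem \ref{general} is a form of this idea, and we do not claim the idea itself.

We fix some notation. The Euclidean norm is $\|\cdot\|$. For conditional densities, we write
$$KL(s,t)=E_X\int s\log\frac st\,dy,\qquad h^2(s,t)=E_X\int(\sqrt s-\sqrt t)^2dy\le KL(s,t),$$
where $E_X$ integrates over a fresh covariate. The letters $C,c$ denote positive constants which may change from line to line. They are absolute in the case of one cluster. For mixtures, they may depend on the dimension $q$ of the response and on the bounds $a_\Sigma,A_\Sigma$ defined below. All rules are measurable, and ties are broken in a fixed way.

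Section \ref{secproc} describes the models and the selection procedure. The oracle inequalities and the lower bound are stated in Section \ref{secoracle}. Section \ref{sectools} gives a general theorem on the procedure, followed by the proofs. Technical lemmas are in the Appendix.

\section{The Lasso-MLE collection and the selection procedure}\label{secproc}

\subsection{Gaussian mixture regression models}\label{models}
We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^p\times\R^q$. The law of $X$ is arbitrary and unknown, and $Y$ has conditional density $s_0$. Let $\varphi(\cdot|\mu,\Sigma)$ be the Gaussian density. For $k\ge1$ and $J\subset\{1,\dots,p\}\times\{1,\dots,q\}$, the model $\cS_{(k,J)}$ consists of the conditional densities
$$\sum_{r=1}^k\pi_r\,\varphi(y|\beta_rx,\Sigma_r).$$
Here $\pi$ is a probability vector, the entries of $\beta_r$ vanish outside $J$ and belong to $[-A_\beta,A_\beta]$, and $\Sigma_r$ is diagonal with entries in $[a_\Sigma^2,A_\Sigma^2]$. These are the bounded models of \cite{Dev}, of dimension $D_{(k,J)}=k(|J|+q+1)-1$. We assume that $A_\beta\le n$. The maximum likelihood estimator in $\cS_{(k,J)}$ is denoted by $\hat s_{(k,J)}$.

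For each of $N$ values of a tuning parameter $j=(k,\lambda)$, the Lasso-MLE procedure computes a model $\hat m_j=(k,\hat J_j)$ and an estimator $\hat s_j\in\cS_{\hat m_j}$. We allow any maps from the data to $(\hat m_j,\hat s_j)$. In particular, $\hat s_j$ may be the output of an EM algorithm.

The case of \emph{one cluster} is treated with a fixed design and a known variance, normalized to one:
$$Y=f+\xi\in\R^n,\qquad\xi\sim N(0,I_n).$$
The vector $f$ and the columns $x^{(1)},\dots,x^{(p)}\in\R^n$ are arbitrary. For $J\subset\{1,\dots,p\}$, let $P_J$ be the orthogonal projector on the span of the columns in $J$, and let $D_J$ be its rank. The refit and its loss are
$$\hat f_J=P_JY,\qquad\ell_J=\|\hat f_J-f\|^2=\|f-P_Jf\|^2+\|P_J\xi\|^2.$$
The Kullback-Leibler loss per observation is $\ell_J/(2n)$. A \emph{random collection of size $N$} is any nonempty family $\hM=\hM(Y)$ of at most $N$ subsets. The \emph{Lasso collection} is $\{\hat J_\lambda:\lambda\in G\}$, where $G$ is a deterministic set of $N$ positive numbers and $\hat J_\lambda$ is the support of a minimizer of
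$$\frac12\Big\|Y-\sum_j\beta_jx^{(j)}\Big\|^2+\lambda\sum_j|\beta_j|.$$
A multivariate response with known covariance reduces to this case by stacking and whitening.

\subsection{The selection procedure}\label{procedure}
Write $O$ for the observed data. Choosing among the estimators would be easy if we had fresh validation data $Z$. The procedure replaces them by simulated ones, and has two ingredients.
\begin{itemize}
\item A \emph{simulator} is a Markov kernel $\mathsf K$ which turns a data set $o$ into a pair $(o',z')$. Applied to $O$, it should imitate the law of $(O,Z)$. Our simulators are built from a rough pilot estimator.
\item An \emph{update} is a map $(w,o,z)\mapsto\Psi(w,o,z)$. It improves a state $w$, for instance a vector of weights, by computing the random collection on $o$ and evaluating it on $z$.
\end{itemize}
Fix an integer $T$ and an initial state $w_0$. There are three steps.

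In the first step, draw $t$ uniformly in $\{0,\dots,T-1\}$. Put $O_0=O$, and draw successively $(O_i,Z_i)$ from $\mathsf K(O_{i-1},\cdot)$ for $i=1,\dots,t$.

In the second step, start from $w_0$ and apply the maps $\Psi(\cdot,O_i,Z_i)$ in the \emph{reverse} order $i=t,\dots,1$. Call the result $\hat w$.

In the third step, use $\hat w$ to select or combine the estimators computed on the original data $O$.

\subsection{Why not penalize, or hold out?}
A penalty which is calibrated by a union bound has to pay for every support that could have appeared in the list. This leads to \eqref{old}. Hold-out pays only for the $N$ supports which do appear. However, it competes with a list built from fewer or noisier data, and a discontinuous rule may behave quite differently on such data. In the procedure above, all data sets have the original size. The chain $(O_i)$ may move far from the true law, but we shall see that only the error of \emph{one} simulation step enters the bound.

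\section{Oracle inequalities for the refitted estimators}\label{secoracle}

We begin with one cluster.

\begin{theo}\label{main}
Let $\eps\in(0,1)$, $L=\log(2enpN/\eps)$ and
$$\Lambda(f)=\min_{J\subset\{1,\dots,p\}}\big\{\|f-P_Jf\|^2+(D_J+1)L\big\}.$$
For every design and every random collection $\hM$ of size $N$, there is a randomized rule $\hat J\in\hM(Y)$ such that, for every $f\in\R^n$,
\begin{align}
E\,\ell_{\hat J}&\le(1+\eps)\,E\min_{J\in\hM}\ell_J+C\eps^{-3}L^{3/2}\sqrt{\Lambda(f)},\label{mainA}\\
E\,\ell_{\hat J}&\le E\min_{J\in\hM}\big\{(1+2\eps)\ell_J+\eps D_J\big\}+C\eps^{-7}L^4.\label{mainB}
\end{align}
If $\hM$ is the Lasso collection, then moreover
\begin{equation}\label{mainC}
E\,\ell_{\hat J}\le(1+2\eps)\,E\min_{\lambda\in G}\ell_{\hat J_\lambda}+C\eps^{-7}L^6.
\end{equation}
\end{theo}

The quantity $\Lambda(f)$ is the classical bound for complete variable selection \cite{BM}. It enters \eqref{mainA} only through its square root. Inequality \eqref{mainB} applies to forward selection, thresholded Lasso, nonconvex penalties, or any other way of producing supports. The dimension disappears from \eqref{mainC} because of the following property of the Lasso.

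\begin{prop}\label{reverse}
For every design, every $f$, every $\lambda>0$ and every $L\ge\log(ep)$, with probability at least $1-7e^{-3L}$,
$$D_{\hat J_\lambda}\le CL^2\big(\|P_{\hat J_\lambda}\xi\|^2+L\big).$$
\end{prop}

A union bound gives the opposite estimate $\|P_J\xi\|^2\le C(D_J+1)L$ for all $J$ at once. It cannot give Proposition \ref{reverse}, since some of the many subspaces of a given dimension may be almost orthogonal to the noise.

For mixtures, we need a condition on the true density. By a cube, we mean a set $z+[0,1)^q$ with $z\in\mathbb Z^q$.

\begin{assum}[$\mathrm H_\tau$]
There is a union $\cY_0$ of at most $e^\tau$ cubes such that $P(Y\notin\cY_0)\le1/n$ and
$$s_0(y|x)\le e^\tau s_0(y'|x')$$
for all $x,x'$ in the support of $X$ and all $y,y'$ in the same cube of $\cY_0$. Moreover, $E\|Y\|^2\le e^\tau$.
\end{assum}

Suppose that $s_0(y|x)=\sum_r\pi_r\varphi(y|\mu_r(x),\Sigma_r)$, with any number of clusters, with eigenvalues of $\Sigma_r$ in $[a_\Sigma^2,A_\Sigma^2]$, and with arbitrary mean functions such that $\|\mu_r(X)\|_\infty\le A$. Then $(\mathrm H_\tau)$ holds with
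\begin{equation}\label{tau}
\tau=C(1+A)\big(A+\sqrt{\log n}\big).
\end{equation}
Indeed, take $\cY_0=[-R,R)^q$ with $R=\lceil A+C\sqrt{\log n}\rceil$. On one cube of $\cY_0$, the logarithm of each component varies by at most $C(1+A)R$ as $(x,y)$ varies.

\begin{theo}\label{mix}
Let $\tau\ge0$, $L=\log(2enpqN)$ and
$$\Lambda(s_0)=\inf_{(k,J)}\Big\{n\inf_{t\in\cS_{(k,J)}}KL(s_0,t)+D_{(k,J)}L\Big\}.$$
There are data-driven convex weights $\bar w_j(x)$ such that the estimator $\tilde s(y|x)=\sum_{j=1}^N\bar w_j(x)\hat s_j(y|x)$ satisfies, for every law of $(X,Y)$ fulfilling $(\mathrm H_\tau)$,
\begin{equation}\label{mixA}
E\,KL(s_0,\tilde s)\le\min_{j}E\,KL(s_0,\hat s_j)+Ce^{2\tau}L^{3/2}\frac{\sqrt{\Lambda(s_0)}}{n}.
\end{equation}
Consequently, for every $\eps>0$,
\begin{equation}\label{mixB}
E\,KL(s_0,\tilde s)\le\min_jE\Big[(1+\eps)KL(s_0,\hat s_j)+\eps\frac{D_{\hat m_j}}n\Big]+\frac{Ce^{4\tau}L^4}{\eps n}.
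\end{equation}
\end{theo}

By \eqref{tau}, $e^{4\tau}=n^{o(1)}$ when $A=o(\sqrt{\log n})$. The term $D_m\log(np)$ of \eqref{old} is then replaced by $\eps D_m$ and by a term $n^{o(1)}L^4/\eps$ which does not depend on the model. The next theorem shows that the range of $A$ cannot be extended to $O(\sqrt{\log n})$.

\begin{theo}\label{lower}
Let $q=1$, $a_\Sigma\le1\le A_\Sigma$ and $A_\beta=4\sqrt{\log n}$. Let $p$ be larger than an absolute constant, and let $d\ge1$ be an integer with $d^3\le p$ and $d\log p\le n^{1/3}$. There are a law of $X$, a finite family $\mathcal F$ of mixtures of two Gaussian regressions with unit variances and means in $[0,4\sqrt{\log n}]$, and $n$ data-driven supports $\hat J_1,\dots,\hat J_n$ of size $d+1$, such that
$$\max_{s_0\in\mathcal F}\ \min_{j\le n}E\,KL(s_0,\hat s_{(2,\hat J_j)})\le C\,\frac{d\log^2n}{n},
\qquad\text{whereas}\qquad
\inf_{\tilde s}\ \max_{s_0\in\mathcal F}E\,h^2(s_0,\tilde s)\ge c\,\frac{d\log p}{n}.$$
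The infimum is over all estimators, including randomized ones.
\end{theo}

Take for instance $d\sim n^{1/4}$ and $\log p\sim\log^3n$. Then \eqref{mixB} with a remainder $n^{-1+o(1)}$ is false for every estimator, even if $1+\eps$ and $\eps$ are replaced by arbitrarily large constants. Thus the cost $\log p$ per variable in \cite{Dev} is needed for general random collections of mixtures. In the example, it is caused by a small cluster which vanishes on part of the design. The supports in this example are not produced by the Lasso.

\begin{rmq}
We have not optimized the powers of $L$, $\eps$ and $e^\tau$. Theorem \ref{main} needs the variance to be known. Theorem \ref{mix} does not, but it combines the estimators instead of selecting one, and its minimum is outside the expectation. The procedures recompute the collection and the pilot a number of times which is polynomial in $n$, $L$ and $1/\eps$. In order to assume nothing on the design, we use pilots defined by an exhaustive search, so we do not claim a polynomial running time. These pilots enter the proofs only through the bounds \eqref{pilot} and \eqref{pilot2}. Any tractable estimator which satisfies such a bound can replace them.
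\end{rmq}

\section{Tools for proof}\label{sectools}

\subsection{A general theorem for the selection procedure}
Let $P$ be the law of $(O,Z)$, and let $Q$ be the law of a pair drawn from $\mathsf K(O,\cdot)$. For $\gamma\ge0$, the \emph{defect} of the simulator is
$$\Delta_\gamma=\sup_{\mathcal A}\big\{Q(\mathcal A)-e^\gamma P(\mathcal A)\big\},$$
where the supremum is over events. In particular, $\Delta_0$ is the total variation distance. The output $\hat w$ of Section \ref{procedure} is independent of $Z$ given $O$. The theorem says that true validation data would hardly improve it.

\begin{theo}\label{general}
For every function $\Phi$ from the states to $[0,B]$ and every $\gamma\ge0$,
$$E\,\Phi(\hat w)\le e^\gamma E\,\Phi\big(\Psi(\hat w,O,Z)\big)+B\Big(\Delta_\gamma+\frac1T\Big).$$
\end{theo}

The procedure does not use $\Phi$, which may therefore depend on the unknown law. With the fixed-share update of Herbster and Warmuth \cite{HW}, we get the following.

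\begin{cor}\label{weights}
Let $e_1,\dots,e_m$ be positive functions of $(o,z)$, and let $T\ge2$. There is an update for which $\hat w$ is a probability vector and, for every $j$,
$$E\log\frac{e_j(O,Z)}{\sum_i\hat w_ie_i(O,Z)}\le\Big(\Delta_0+\frac4T\Big)\log(mT).$$
\end{cor}

\subsection{Proof of the general theorem and of its corollary}
Let $\nu_t(o,\cdot)$ be the law of the output when the chain starts at $o$ and has length $t$. By the Markov property, $\nu_{t+1}(o,\cdot)$ is the law of $\Psi(w,o',z')$, where $(o',z')$ is drawn from $\mathsf K(o,\cdot)$ and then $w$ is drawn from $\nu_t(o',\cdot)$. This is where the reverse order is used. Put
$$v_t=E\int\Phi(w)\,\nu_t(O,dw),\qquad\psi_t(o,z)=\int\Phi(\Psi(w,o,z))\,\nu_t(o,dw)\in[0,B].$$
Then
$$v_{t+1}=\int\psi_t\,dQ=\int_0^BQ(\psi_t>u)\,du\le e^\gamma\int\psi_t\,dP+B\Delta_\gamma.$$
Since $\sum_{t<T}v_t\le B+\sum_{t<T}v_{t+1}$, averaging over $t=0,\dots,T-1$ proves the theorem.

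For the corollary, the states are the probability vectors whose coordinates are at least $1/(mT)$. Take $w_0$ uniform and
$$\Psi(w,o,z)_j=\Big(1-\frac1T\Big)\frac{w_je_j(o,z)}{\sum_iw_ie_i(o,z)}+\frac1{mT}.$$
Apply the theorem with $\gamma=0$, $\Phi(w)=-\log w_j$ and $B=\log(mT)$. We have
$$\Phi(w)-\Phi(\Psi(w,o,z))\ge\log\frac{e_j}{\sum_iw_ie_i}-\frac2T,$$
and $2\le3\log(mT)$. \qed

\subsection{Proof of Theorem \ref{main}}
Put $\ell^*=\min_{J\in\hM}\ell_J$, and let $\hat f^*$ be a refit which attains this minimum. Let $\eta=c\eps\le1/2$, where $c$ is a small absolute constant.

\subsubsection{The simulator}
We give the pilot $n$ additional columns, the canonical basis of $\R^n$. Let $\Lambda$ be defined as $\Lambda(f)$, but with these $p+n$ columns. Then $\log(e(p+n))\le L$ and
$$L\le\Lambda\le\min\{\Lambda(f),(n+1)L\}.$$
Lemma \ref{lempilot} provides a map $g$ such that, for $U\sim N(f,2I_n)$ and all $x>0$,
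\begin{equation}\label{pilot}
P\big(\|g(U)-f\|^2>160\Lambda+48x\big)\le e^{-x}.
\end{equation}

Let $\delta\in(0,1/2]$. We take $O=Y$ and $Z=f+\zeta/\sqrt\delta$, where $\zeta\sim N(0,I_n)$ is independent of $Y$. Define $\theta\in(0,\pi/2]$ by $\sin^2\theta=2\delta$. The simulator draws two independent standard Gaussian vectors $W_1,W_2$ and computes
$$U=Y+W_1,\qquad V=Y-W_1,\qquad V'=g(U)+\cos\theta\,(V-g(U))+\sqrt2\sin\theta\,W_2.$$
It returns
$$Y'=\frac{U+V'}2,\qquad Z'=V-\sqrt2\cot\theta\,W_2.$$
The first two formulas are the classical Gaussian splitting \cite{Nem}: $U$ and $V$ are independent, with law $N(f,2I_n)$.

\begin{lem}\label{defect}
We have $\Delta_0\le C\delta\sqrt\Lambda$. If $0<\gamma\le1$ and $\delta\le\gamma/(50\sqrt{L\Lambda})$, then $\Delta_\gamma\le1/n$.
\end{lem}

\begin{proof}
Given $U$, the vectors $V'$ and $Z'$ are jointly Gaussian and uncorrelated, with
$$V'\sim N\big(f-(1-\cos\theta)(f-g(U)),\,2I_n\big),\qquad Z'\sim N(f,\delta^{-1}I_n).$$
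So $(U,V',Z')$ differs in law from $(U,V,Z)$ only by a shift of the second vector. The standardized length of this shift is
$$b=(1-\cos\theta)\|f-g(U)\|/\sqrt2\le\sqrt2\,\delta\,\|f-g(U)\|.$$
The pairs $(Y',Z')$ and $(Y,Z)$ are images of these triples under the same map, so it is enough to compare the triples. This gives $\Delta_0\le E\,b\le C\delta\sqrt\Lambda$.

Next, $\Delta_\gamma$ is at most the probability, under the simulated law, that the log-likelihood ratio exceeds $\gamma$. Given $U$, this log-likelihood ratio is $N(b^2/2,b^2)$. By \eqref{pilot} with $x=L$, we have $b\le21\delta\sqrt\Lambda\le0.42\,\gamma/\sqrt L$ with probability at least $1-e^{-L}$. In that case $b^2/2+b\sqrt{2L}\le\gamma$. Hence $\Delta_\gamma\le2e^{-L}\le1/n$.
\end{proof}

\subsubsection{A rule for a given $\delta$}
The state is a vector $w\in\R^n$, with $w_0=0$, and $T=n$. Given $(w,Y,Z)$, let $\bar w$ be the projection of $w$ on the ball with center $Y$ and radius $2\sqrt n$. Normalize the nonzero vectors among $\hat f_J-\hat f_{J'}$ and $\hat f_J-\bar w$, for $J,J'\in\hM(Y)$, and add one fixed unit vector. This gives a nonempty set $\mathcal U$ of at most $N^2+1$ unit vectors. Let $\hat u$ maximize $|\langle Z-\bar w,u\rangle|$ over $\mathcal U$, and put
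$$\Psi(w,Y,Z)=\bar w+\langle Z-\bar w,\hat u\rangle\hat u.$$
From now on, $\bar w$ and $\mathcal U$ are those associated with the output $\hat w$ and the original data $Y$. The rule $\hat J(\delta)$ minimizes $\|\hat f_J-\bar w\|$ over $J\in\hM(Y)$.

Assume that $\delta\le\delta_0:=\eta^2/(50\sqrt{L\Lambda})$. Put
$$v=f-\bar w,\qquad\Theta=\max_{u\in\mathcal U}|\langle v,u\rangle|,\qquad\Xi=\delta^{-1/2}\max_{u\in\mathcal U}|\langle\zeta,u\rangle|.$$
Since $\zeta$ is independent of $\mathcal U$, we have $E\,\Xi^2\le CL/\delta$. By the choice of $\hat u$, we have $\Theta\le|\langle v,\hat u\rangle|+2\Xi$. Therefore
\begin{equation}\label{progress}
\|\Psi(\hat w,Y,Z)-f\|^2=\|v\|^2-\langle v,\hat u\rangle^2+\delta^{-1}\langle\zeta,\hat u\rangle^2\le\|v\|^2-\tfrac12\Theta^2+5\Xi^2.
\end{equation}

Take $\Phi(w)=\min\{\|w-f\|^2,16n\}$. If $\|\xi\|\le2\sqrt n$, the ball contains $f$, and so $\|v\|^2\le\Phi(\hat w)$. Otherwise, $\|v\|^2\le4\|\xi\|^2\le8(\|\xi\|^2-2n)$. By \eqref{chi}, $E(\|\xi\|^2-2n)_+\le3$, whence $E\|v\|^2\le E\Phi(\hat w)+24$. We apply Theorem \ref{general} with $\gamma=\eta^2$. By Lemma \ref{defect} and \eqref{progress},
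$$E\|v\|^2\le e^{\eta^2}\Big(E\|v\|^2-\tfrac12E\Theta^2+CL/\delta\Big)+56,$$
and thus $\frac12E\Theta^2\le\eta^2E\|v\|^2+CL/\delta$.

The vectors $v$ and $f-\hat f^*$ have the same component orthogonal to $\hat f^*-\bar w$. Hence $\|v\|^2\le\Theta^2+\ell^*$, and since $\eta^2\le1/4$,
\begin{equation}\label{theta}
E\,\Theta^2\le4\eta^2E\ell^*+CL/\delta.
\end{equation}
On the other hand, the definition of $\hat J(\delta)$ gives
$$\ell_{\hat J(\delta)}-\ell^*\le2\langle v,\hat f^*-\hat f_{\hat J(\delta)}\rangle\le2\Theta\Big(\sqrt{\ell_{\hat J(\delta)}}+\sqrt{\ell^*}\Big),$$
that is, $\sqrt{\ell_{\hat J(\delta)}}\le\sqrt{\ell^*}+2\Theta$. With \eqref{theta} and Minkowski's inequality, we obtain
$$E\,\ell_{\hat J(\delta)}\le(1+C\eta)E\ell^*+\frac{CL}{\eta\delta}.$$

The number $\delta_0$ is unknown, but $\Lambda\le(n+1)L$. So one of the values $2^{-1},\dots,2^{-m}$ belongs to $(\delta_0/2,\delta_0]$, where $m=\lceil\log_2(50L\sqrt{n+1}/\eta^2)\rceil\le CL$. Writing $F_j=\hat f_{\hat J(2^{-j})}$, we have proved that
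\begin{equation}\label{nonadaptive}
\min_{j\le m}E\|F_j-f\|^2\le(1+C\eta)E\ell^*+C\eta^{-3}L^{3/2}\sqrt\Lambda.
\end{equation}

\subsubsection{The choice of $\delta$}
We select among $F_1,\dots,F_m$ by a second run of the procedure. We condition on the random seeds of these $m$ rules, so that they become functions of $Y$, and we integrate over the seeds at the end.

We first bound the diameter of the family. Let $j_0$ minimize $\|Y-F_j\|$, and let $R=24\sqrt n/\eta$. Put $\bar F_j=F_j$ if $\|F_j-F_{j_0}\|\le R$, and $\bar F_j=F_{j_0}$ otherwise. In the second case, $a=\|F_j-F_{j_0}\|$ satisfies $R<a\le2\|Y-F_j\|$, so that $a^2\le8\|F_j-f\|^2+8\|\xi\|^2$. The loss then increases by at most
$$2\|\xi\|a\le\frac{\eta a^2}8-\frac{\eta R^2}{16}+\frac{16\|\xi\|^2}\eta\le\eta\|F_j-f\|^2+\frac{17}\eta(\|\xi\|^2-2n)_+.$$
Thus $l_j=\|\bar F_j-f\|^2$ satisfies
\begin{equation}\label{clip}
E\,l_j\le(1+\eta)E\|F_j-f\|^2+51/\eta.
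\end{equation}

We apply Corollary \ref{weights} with $T=\lceil R^4\rceil$, with the simulator for $\delta=1/T$, and with
$$e_j=\exp\big(-\eta\delta\|Z-\bar F_j\|^2/2\big).$$
We then draw $\hat\jmath$ from $\hat w$. The vector $\bar F_{\hat\jmath}$ is the refit of $Y$ on a support in $\hM(Y)$, and this support is our final $\hat J$. Its risk is $E\,\bar l$, where $\bar l=\sum_i\hat w_il_i$.

Up to a factor which does not depend on $j$, the score $e_j$ equals $\exp(\eta\sqrt\delta\langle\zeta,\bar F_j-f\rangle-\eta\delta l_j/2)$. The mean of this quantity over $\zeta$ is $e^{-\kappa l_j}$, with $\kappa=\eta(1-\eta)\delta/2$. The numbers $\sqrt{l_i}$ differ by at most $2R$, so the $l_i$ lie in an interval of length at most $4R(\sqrt{\bar l}+R)$. Jensen's inequality and Hoeffding's lemma give
\begin{align*}
E_\zeta\log\frac{e_j}{\sum_i\hat w_ie_i}
&\ge-\frac{\eta\delta}2l_j-\log\sum_i\hat w_ie^{-\kappa l_i}\\
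&\ge-\frac{\eta\delta}2l_j+\kappa\bar l-4\kappa^2R^2(\bar l+R^2)
\ \ge\ \frac{\eta\delta}2\big[(1-\eta)^2\bar l-1-l_j\big].
\end{align*}
In the last inequality we used $4\kappa R^2\le\eta$ and $4\kappa R^4\le1$. By Corollary \ref{weights} and Lemma \ref{defect}, the expectation of the left-hand side is at most $C\delta L\sqrt\Lambda$. Hence, for every $j$,
$$(1-\eta)^2E\,\bar l\le E\,l_j+C\eta^{-1}L\sqrt\Lambda.$$
Together with \eqref{nonadaptive} and \eqref{clip}, this proves \eqref{mainA}.

\subsubsection{Proof of \eqref{mainB} and \eqref{mainC}}
The remainder in \eqref{mainA} is at most $\eps\Lambda(f)/L+C\eps^{-7}L^4$. For every $J$ and every outcome, $\Lambda(f)\le\ell_J+(D_J+1)L$. This proves \eqref{mainB}.

For the Lasso collection, the conclusion of Proposition \ref{reverse} holds for all $\lambda\in G$ with probability at least $1-7Ne^{-3L}\ge1/2$. On this event, $\Lambda(f)\le CL^3(\ell^*+L)$. Since $\Lambda(f)$ is deterministic, it follows that $\Lambda(f)\le CL^3(E\ell^*+L)$. The remainder in \eqref{mainA} is then at most
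$$C\eps^{-3}L^3\sqrt{E\ell^*+L}\le\eps E\ell^*+C\eps^{-7}L^6.$$
This proves \eqref{mainC}. \qed

\subsection{Proof of Proposition \ref{reverse}}
We cut $\R^n$ into cells on which the span of the Lasso support is constant. We then introduce a number $r$, which counts the directions in which the Lasso fit has room to move inside its cell. We show that $r$ is large when the dimension is large, and that the projected noise is large when $r$ is large.

\subsubsection{The cells}
We use the geometric description of the Lasso, as in \cite{TT}. Let $\Pi$ be the projection on the polyhedron $K=\{z:|\langle x^{(j)},z\rangle|\le\lambda\text{ for all }j\}$. The optimality conditions say that the Lasso fit is $\mu(y)=y-\Pi(y)$, and that every index $j$ in the support satisfies $|\langle x^{(j)},\Pi(y)\rangle|=\lambda$.

Let $F$ be the relative interior of a face of $K$. Its normal cone $N_F$ is generated by the signed columns $v$ such that $\langle v,\cdot\rangle=\lambda$ on $F$. It is pointed, it spans the orthogonal complement of the directions of $F$, and $\Pi^{-1}(F)=F+N_F$. Triangulate each $N_F$ using its generators. Up to a null set, this partitions $\R^n$ into finitely many cells
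$$\mathcal C=F+\{\mathsf V\beta:\beta\in(0,\infty)^D\},\qquad D=\dim N_F,$$
where the columns $v_1,\dots,v_D$ of $\mathsf V$ are linearly independent signed columns of the design.

Let $\mathsf P$ be the projector on the span of $N_F$. On $\mathcal C$, we have $\mu(y)=\mathsf V\beta$, and the Jacobian matrix of $\mu$ is $\mathsf P$. The columns in $\hat J_\lambda$ span a subspace of the range of $\mathsf P$ which contains $\mu(y)$. There are finitely many such subspaces, so $P_{\hat J_\lambda}=\mathsf P$ almost everywhere on $\mathcal C$.

We may ignore the cells with $D=0$. For the cell which contains $Y$, put
$$a_j=\beta_jv_j,\qquad\mathsf A=[a_1,\dots,a_D],\qquad\mathsf G=\mathsf A^t\mathsf A,\qquad r=\tr\big(\mathsf G(I+\mathsf G)^{-1}\big).$$

\subsubsection{The dimension is bounded in terms of $r$}
Put $\mu=\mu(Y)$, $\mu_0=\mu(f)$ and $S=\langle\xi,\mu-\mu_0\rangle$. The map $\mu(\cdot)$ is the identity minus a convex projection, so it is firmly nonexpansive. In particular, $\|\mu-\mu_0\|^2\le S$. The map $\xi\mapsto\xi+\mu(f+\xi)-\mu_0$ is strictly monotone, hence injective. It is piecewise affine, with Jacobian determinant $2^D$. By a change of variables,
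$$E\Big[2^D\exp\big(-S-\tfrac12\|\mu-\mu_0\|^2\big)\Big]\le1.$$
Thus, with probability at least $1-e^{-3L}$,
\begin{equation}\label{DS}
D\log2\le\tfrac32S+3L.
\end{equation}

By Lemma \ref{dpp}, there is a set $I_0$ of at most $4r$ columns such that
$$\sum_{j=1}^D\|(I-P_{I_0})a_j\|^2\le4r,\qquad\|(I-P_{I_0})\mu\|^2\le4D.$$
We write
$$S=\langle\xi,(I-P_{I_0})\mu\rangle+\langle\xi,P_{I_0}\mu-\mu_0\rangle,$$
and we work on the two events of Lemma \ref{gauss}, with $x=3L$ and $z_0=\mu_0$. These events are uniform in the set of columns, so it does not matter that $I_0$ is random.

By the Cauchy-Schwarz inequality, $\sum_j\|(I-P_{I_0})a_j\|\le2\sqrt{Dr}$. So part (ii) of the lemma applies to the vector $(I-P_{I_0})\mu/(2\sqrt D)$, with $t=\lceil4r\rceil$. The vector $P_{I_0}\mu-\mu_0$ has norm at most $\sqrt S+2\sqrt D$, and it lies in the span of $\mu_0$ and the columns in $I_0$. So part (i) applies to it. We obtain
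$$S\le C\sqrt{(r+1)L}\,\big(\sqrt D+\sqrt S\big),$$
and therefore $S\le C(r+1)L+C\sqrt{D(r+1)L}$. With \eqref{DS}, this shows that for an absolute constant $C_1$, the event
\begin{equation}\label{omega}
\Omega=\{D\le C_1(r+1)L\}
\end{equation}
has probability at least $1-3e^{-3L}$.

\subsubsection{The number $r$ is bounded in terms of the projected noise}
Fix a cell $\mathcal C$, and write $E_{\mathcal C}$ for the expectation given $Y\in\mathcal C$. The projector $\mathsf P$ is constant on $F$. So $\chi=\mathsf P\xi$ equals $\mathsf V\beta-z$ for a fixed vector $z$, and the conditional density of $\beta$ on $(0,\infty)^D$ is proportional to $e^{-\|\chi\|^2/2}$. Put
$$\mathsf B=\operatorname{diag}(\beta),\qquad\mathsf H=(\mathsf B^{-2}+\mathsf V^t\mathsf V)^{-1}=\mathsf B(I+\mathsf G)^{-1}\mathsf B,\qquad b=(I+\mathsf G)^{-1}\mathsf A^t\chi.$$
Since $\sigma/(1+\sigma^2)\le1/2$ for every singular value $\sigma$ of $\mathsf A$, we have $\|b\|\le\|\chi\|/2$. Consider the vector field $u(\beta)=\mathsf H\mathsf V^t\chi=\mathsf Bb$. Its $j$th coordinate tends to zero with $\beta_j$. From $\partial\mathsf H_{il}/\partial\beta_j=2\beta_j^{-3}\mathsf H_{ij}\mathsf H_{jl}$, we get
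$$\operatorname{div}u=\tr(\mathsf H\mathsf V^t\mathsf V)+2\sum_j\beta_j^{-3}\mathsf H_{jj}u_j=r+2\sum_j[(I+\mathsf G)^{-1}]_{jj}\,b_j\ \ge\ r-\sqrt D\,\|\chi\|.$$
Each $u_j$ and each $\partial u_j/\partial\beta_j$ is bounded by a polynomial in $\beta$. We can therefore integrate by parts, and there is no boundary term:
$$E_{\mathcal C}\operatorname{div}u=E_{\mathcal C}\langle u,\mathsf V^t\chi\rangle=E_{\mathcal C}\big[\chi^t\mathsf A(I+\mathsf G)^{-1}\mathsf A^t\chi\big]\le E_{\mathcal C}\|\chi\|^2.$$
With $\sigma_{\mathcal C}^2=E_{\mathcal C}\|\chi\|^2$, we conclude that
\begin{equation}\label{cell}
E_{\mathcal C}\,r\le\sigma_{\mathcal C}^2+\sqrt D\,\sigma_{\mathcal C}.
\end{equation}

\subsubsection{Conclusion}
Call a cell good if the conditional probability of $\Omega$ in this cell is at least $1/2$. The other cells have total probability at most $6e^{-3L}$. On a good cell, $D$ is constant, and \eqref{omega} and \eqref{cell} give
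$$D/2\le C_1L\big(\sigma_{\mathcal C}^2+\sqrt D\,\sigma_{\mathcal C}+1\big).$$
Hence $D\le CL^2(\sigma_{\mathcal C}^2+1)$.

Given the cell, $\chi$ is a standard Gaussian vector of the range of $\mathsf P$, conditioned on a convex set. By Caffarelli's contraction theorem \cite{Caf}, such a law is the image of the standard Gaussian law under a $1$-Lipschitz map. So $\|\chi\|$ has conditional variance at most one, and $E_{\mathcal C}\|\chi\|\le\|\chi\|+\sqrt{6L}$ with conditional probability at least $1-e^{-3L}$. On this event, $\sigma_{\mathcal C}^2\le2\|\chi\|^2+12L+1$. The proposition follows. \qed

\subsection{Proof of Theorem \ref{mix}}\label{proofmix}
Write $\Lambda=\Lambda(s_0)\ge L$, and split the sample into a first part of size $\lceil n/2\rceil$ and a second part of size $\lfloor n/2\rfloor$. This splitting concerns only the simulator. The estimators $\hat s_j$ always receive $n$ observations.

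\subsubsection{The pilot}
From the first part, Lemma \ref{mdl} gives a conditional density $g_0$ with
\begin{equation}\label{pilot2}
E\,h^2(s_0,g_0)\le C(\Lambda+e^\tau)/n.
\end{equation}
We modify it so that it is not much larger than $s_0$. Let $H(y)$ be the histogram density, on the cubes, of the responses of the first part. Put
$$g(y|x)=\min\{g_0(y|x),4e^\tau H(y)\}+a(x)H(y),\qquad a(x)=\int\big(g_0(y|x)-4e^\tau H(y)\big)_+dy.$$
Then $g$ is a conditional density, and $g\le5e^\tau H$.

For a cube $\mathcal Q$, let $p_{\mathcal Q}=P(Y\in\mathcal Q)$. Let $\cY_1$ be the union of the cubes of $\cY_0$ such that $p_{\mathcal Q}\ge32L/n$. There are at most $n$ of them, and
$$P(Y\notin\cY_1)\le\alpha:=33e^\tau L/n.$$
By Chernoff's bound, there is an event $\mathcal E$ of probability at least $1-2ne^{-2L}\ge1-1/n$ on which $p_{\mathcal Q}/2\le H\le2p_{\mathcal Q}$ on every cube $\mathcal Q$ of $\cY_1$. On these cubes, $(\mathrm H_\tau)$ gives $e^{-\tau}p_{\mathcal Q}\le s_0\le e^\tau p_{\mathcal Q}$. Thus, on $\mathcal E$,
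\begin{equation}\label{sandwich}
2s_0\le4e^\tau H\quad\text{and}\quad g\le10e^{2\tau}s_0\qquad\text{for }y\in\cY_1.
\end{equation}
Since $g_0\le2s_0+2(\sqrt{g_0}-\sqrt{s_0})^2$, the first inequality yields $E_Xa(X)\le2h^2(s_0,g_0)+2\alpha$. Moreover, $h^2(g,g_0)\le E_X\int|g-g_0|\le2E_Xa(X)$. Hence, on $\mathcal E$,
\begin{equation}\label{hg}
h^2(s_0,g)\le10h^2(s_0,g_0)+8\alpha.
\end{equation}

\subsubsection{The simulator}
Let $(X,Y)$ be a fresh pair. The data $O$ consist of the sample and of the covariate $X$ at which we want to predict, and $Z=Y$. The simulator draws $Y^*$ from $g(\cdot|X)$, adds $(X,Y^*)$ to the second part, and permutes these $n'=\lfloor n/2\rfloor+1$ pairs uniformly. The last pair gives the new covariate and the new $Z$. The other pairs form the new second part, and the first part is unchanged. The law of $X$ is not needed.

Condition on the first part, and assume that $\mathcal E$ holds. Let $u=\mathbf 1_{\cY_1}g/s_0$. The simulated law of the $n'$ pairs is at least $\bar u$ times their true law, where $\bar u$ is the average of $u$ over these pairs. The total variation distance is therefore at most
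$$E(1-\bar u)_+\le(1-Eu)+\sqrt{E(u-1)^2/n'}.$$
The first term is $E_X\int_{\cY_1^c}g\le5e^\tau\int_{\cY_1^c}H$. By \eqref{sandwich},
$$E(u-1)^2\le(1+\sqrt{10}\,e^\tau)^2h^2(s_0,g)+\alpha.$$
We now integrate over the first part, using $E\int_{\cY_1^c}H\le\alpha$, \eqref{hg} and \eqref{pilot2}. This gives
$$\Delta_0\le\frac1n+5e^\tau\alpha+\frac{Ce^\tau}{n}\sqrt{\Lambda+e^\tau L}\le\frac{Ce^{2\tau}\sqrt{L\Lambda}}n.$$

\subsubsection{Conclusion}
Apply Corollary \ref{weights} with $m=N$, $T=n$ and $e_j(O,Z)=\hat s_j(Y|X)$. Let $\bar w_j(x)$ be the conditional expectation of $\hat w_j$ given the sample and $X=x$. By Jensen's inequality, for each $j$ with finite risk,
$$E\,KL(s_0,\tilde s)-E\,KL(s_0,\hat s_j)\le E\log\frac{\hat s_j(Y|X)}{\sum_i\hat w_i\hat s_i(Y|X)}\le\Big(\Delta_0+\frac4n\Big)L.$$
This is \eqref{mixA}. Its remainder is at most $\eps\Lambda/(nL)+Ce^{4\tau}L^4/(\eps n)$. Since $\hat s_j\in\cS_{\hat m_j}$, we have $\Lambda\le nKL(s_0,\hat s_j)+D_{\hat m_j}L$ for every outcome, and \eqref{mixB} follows. \qed

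\subsection{Proof of Theorem \ref{lower}}
We use the random coding and expurgation argument of information theory. The true support will belong to a family which is slightly too large for it to be identified. The family is cut into $n$ groups, and identification is easy within each group.

\subsubsection{The densities}
Put
$$p'=\Big\lfloor\frac{p-1}d\Big\rfloor,\qquad r=\frac{d\log p'}8,\qquad w=\sqrt{\frac rn},\qquad A=4\sqrt{\log n}.$$
For $p$ large, $n$ is large too, and the assumptions give $d\le(p')^{7/8}$, $r\ge c\,d\log p$, $n^{-1/2}\le w\le1/2$ and $nw^3\le1$.

The first covariate equals $1$. The next $dp'$ covariates form $d$ blocks of size $p'$, and the remaining ones vanish. To draw $X$, choose a block uniformly, fill it with independent Bernoulli variables of parameter $w$, and put zeros in the other blocks.

A word $\omega\in\{1,\dots,p'\}^d$ designates one variable in each block. Let $J_\omega$ consist of these variables and of the first covariate, and let $U_\omega(X)\in\{0,1\}$ be the sum of the designated variables. Define
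$$s_\omega(y|x)=(1-w)\varphi(y|0,1)+w\,\varphi\big(y|A(1-U_\omega(x)),1\big).$$
This density belongs to $\cS_{(2,J_\omega)}$. Under $s_\omega$, we can write $Y=AB+\xi$, where $\xi$ is standard Gaussian and independent of $(X,B)$, and where $B$ given $X$ is a Bernoulli variable of parameter $w(1-U_\omega(X))$.

Let $\mathrm{dist}$ be the Hamming distance. For a fixed word $\omega$ and a uniform word $\omega'$,
$$E\,e^{-r\,\mathrm{dist}(\omega,\omega')/d}\le\big(e^{-r/d}+1/p'\big)^d\le e^{1-r},\qquad P\big(\mathrm{dist}(\omega,\omega')<d/2\big)\le2^d(p')^{-d/2}.$$
Draw $M=\lceil8e^{r+2}\rceil$ independent uniform words, and distribute them into $n$ groups as evenly as possible. Delete a word $\omega$ if another drawn word is at distance less than $d/2$ from it, or if
$$\sum_{\omega'}e^{-r\,\mathrm{dist}(\omega,\omega')/d}>4e^{1-r}M/n,$$
where the sum is over the other words of its group. For $p$ large, each of the two causes has probability at most $1/4$. Fix a realization in which at least $M/2$ words remain, and let $\mathcal F$ be the family of the corresponding densities.

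\subsubsection{The lower bound}
Let $P_\omega$ be the law of $(X_i,B_i)_{i\le n}$ under $s_\omega$. The sample can be simulated from these variables. Let $P_0$ be their law when each $B_i$ is Bernoulli of parameter $w$ and independent of $X_i$. Then
$$E_0\Big[\Big(\frac{dP_\omega}{dP_0}\Big)^2\Big]=\Big(1+\frac{w^2}{1-w}\Big)^n\le e^{r+2}.$$
By the Cauchy-Schwarz inequality, any estimator $\hat\omega$ satisfies $P_\omega(\hat\omega=\omega)\le\sqrt{e^{r+2}P_0(\hat\omega=\omega)}$. The average of this probability over $\mathcal F$ is at most $\sqrt{e^{r+2}/|\mathcal F|}\le1/2$.

For two distinct remaining words, $P(U_\omega(X)\neq U_{\omega'}(X))\ge w(1-w)$. At such a covariate, one of the two densities gives mass at least $w/2$ to $(A,\infty)$, and the other gives it mass at most $n^{-8}\le w/8$. Hence $h^2(s_\omega,s_{\omega'})\ge w^2/16=r/(16n)$. Given an estimator $\tilde s$, let $\hat\omega$ index the element of $\mathcal F$ which is closest to it. If $\hat\omega\ne\omega$, then $h^2(s_\omega,\tilde s)\ge r/(64n)$. The maximal risk of $\tilde s$ is therefore at least $r/(128n)$.

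\subsubsection{The random collection}
Say that a word $\omega'$ is excluded if $Y_i>A/2$ and $U_{\omega'}(X_i)=1$ for some $i$. Put $\hat J_j=J_{\omega'}$, where $\omega'$ is the first remaining word of group $j$ which is not excluded. If there is none, take any fixed word.

Let $s_0=s_\omega$, with $\omega$ in group $j$. With probability at least $1-ne^{-A^2/8}=1-1/n$, we have $B_i=\mathbf 1_{Y_i>A/2}$ for all $i$. On this event, $\omega$ is not excluded. For another word $\omega'$, the probability that no $i$ has $B_i=U_{\omega'}(X_i)=1$ is
$$\big(1-w^2(1-w)\,\mathrm{dist}(\omega,\omega')/d\big)^n\le e^{1-r\,\mathrm{dist}(\omega,\omega')/d}.$$
Summing over the group, we get $P(\hat J_j\ne J_\omega)\le C/n$.

At most two covariates of any $J_{\omega'}$ are nonzero at the same time. So the means of all densities in $\cS_{(2,J_{\omega'})}$ are bounded by $2A$, and Lemma \ref{mle} applies. It gives
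$$E\,KL(s_0,\hat s_{(2,\hat J_j)})\le E\,KL(s_0,\hat s_{(2,J_\omega)})+C\log n\ P(\hat J_j\ne J_\omega)\le C\,\frac{d\log^2n}n.$$
This completes the proof. \qed

\section{Appendix: technical results}
The arguments of this appendix are standard. We give them in the form in which they were used.

\subsection{Uniform Gaussian bounds}
By \cite[Lemma 1]{LM}, a chi-square variable with $m$ degrees of freedom satisfies
\begin{equation}\label{chi}
P(\chi_m^2>2m+3x)\le e^{-x},\qquad x>0.
\end{equation}

\begin{lem}\label{gauss}
Consider $p$ columns, a fixed vector $z_0\in\R^n$, and numbers $L\ge\log(ep)$ and $x>0$. Each of the following statements holds with probability at least $1-e^{-x}$.
\begin{enumerate}
\item[(i)] For every $J$, the projection of $\xi$ on the span of $z_0$ and the columns in $J$ has squared norm at most $5(D_J+1)L+3x$.
\item[(ii)] For every integer $t\ge1$, every $J$ with $|J|\le t$, and every $v=\sum_j\gamma_j(I-P_J)x^{(j)}$ such that $\|v\|\le1$ and $\sum_j|\gamma_j|\,\|(I-P_J)x^{(j)}\|\le\sqrt t$, we have
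$$\langle\xi,v\rangle\le\sqrt{2tL}+\sqrt{4tL+2x}.$$
\end{enumerate}
\end{lem}

\begin{proof}
The columns span at most $p^D$ subspaces of dimension $D$. For each of them, apply \eqref{chi} with $m=D+1$ and with $x+(D+1)L$ in place of $x$. Since $\sum_{D\ge0}p^De^{-(D+1)L}\le1$, this proves (i).

For (ii), fix $t$ and $J$. The supremum of $\langle\xi,v\rangle$ is at most $\sqrt t$ times the largest absolute value of $p$ standard Gaussian variables, so its mean is at most $\sqrt{2tL}$. It is also a $1$-Lipschitz function of $\xi$. It therefore exceeds the stated bound with probability at most $e^{-2tL-x}$. There are at most $e^{tL}$ sets $J$ with $|J|\le t$, and $\sum_{t\ge1}e^{-tL}\le1$.
\end{proof}

\subsection{The pilot for one cluster}
The following bound is of the type proved in \cite{BM}.

\begin{lem}\label{lempilot}
Let $U=f+\sqrt2\,\xi$ and $L\ge\log(ep)$. Let $g(U)=P_{\tilde J}U$, where $\tilde J$ minimizes $\|U-P_JU\|^2+40LD_J$. With probability at least $1-e^{-x}$,
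$$\|g(U)-f\|^2\le160\min_J\big\{\|f-P_Jf\|^2+(D_J+1)L\big\}+48x.$$
\end{lem}

\begin{proof}
Write $g=g(U)$. For every $J$, the definition of $\tilde J$ and the inequality $\|U-P_JU\|\le\|U-P_Jf\|$ give
$$\|g-f\|^2+40LD_{\tilde J}\le\|f-P_Jf\|^2+40LD_J+2\sqrt2\,\langle\xi,g-P_Jf\rangle.$$
The last term is at most $\frac14\|g-P_Jf\|^2+8\|P_{J\cup\tilde J}\xi\|^2$. On the event of Lemma \ref{gauss}(i), this is at most
$$\tfrac12\|g-f\|^2+\tfrac12\|f-P_Jf\|^2+40(D_J+D_{\tilde J}+1)L+24x.$$
Rearranging proves the lemma.
\end{proof}

\subsection{Choice of a subset of columns}
We use determinantal sampling; see \cite{DKM} for its use in column subset selection.

\begin{lem}\label{dpp}
Let $\mathsf A=[a_1,\dots,a_D]$ have linearly independent columns, $\mathsf G=\mathsf A^t\mathsf A$ and $r=\tr(\mathsf G(I+\mathsf G)^{-1})$. There is a set $I_0$ of at most $4r$ of these columns such that the projector $P_{I_0}$ on their span satisfies
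$$\sum_j\|(I-P_{I_0})a_j\|^2\le4r,\qquad\Big\|(I-P_{I_0})\sum_ja_j\Big\|^2\le4D.$$
\end{lem}

\begin{proof}
The principal minors of $\mathsf G$ add up to $\det(I+\mathsf G)$. Draw $I_0$ with probability $\det\mathsf G_{I_0}/\det(I+\mathsf G)$. For any vector $z$, the product $\det\mathsf G_{I_0}\,\|(I-P_{I_0})z\|^2$ is the Gram determinant of $z$ and the columns in $I_0$. Its sum over $I_0$ is
$$\det(I+\mathsf A\mathsf A^t+zz^t)-\det(I+\mathsf A\mathsf A^t)=\det(I+\mathsf G)\ z^t(I+\mathsf A\mathsf A^t)^{-1}z.$$
So $E(I-P_{I_0})=(I+\mathsf A\mathsf A^t)^{-1}$. It follows that $E|I_0|=r$ and that $E[\mathsf A^t(I-P_{I_0})\mathsf A]=\mathsf G(I+\mathsf G)^{-1}\preceq I$. The three quantities in the lemma thus have means $r$, $r$ and at most $D$. By Markov's inequality, the three bounds hold together with probability at least $1/4$.
\end{proof}

\subsection{A net for the mixture models}

\begin{lem}\label{net}
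If $D_{(k,J)}\le n$, the model $\cS_{(k,J)}$ has a subset of cardinality at most $n^{CD_{(k,J)}}$ with the following property. For every $t\in\cS_{(k,J)}$, it contains some $t'$ such that, for all $x\in[0,1]^p$ and all $y$,
$$\log\frac{t(y|x)}{t'(y|x)}\le\frac{C(1+\|y\|^2)}n.$$
\end{lem}

\begin{proof}
Take $\pi'_r$ proportional to $\lceil nk\pi_r\rceil$, so that $\pi_r\le(1+1/n)\pi_r'$. Round the coefficients and the variances to grids of mesh $n^{-6}$ inside their intervals. The coordinates of the means are bounded by $A_\beta|J|\le n^2$, and they move by at most $n^{-5}$. The logarithm of each Gaussian component therefore changes by at most
$$C\big[(\|y\|+n^2)n^{-5}+(\|y\|^2+n^4)n^{-6}\big]\le C(1+\|y\|^2)/n.$$
There are at most $(nk+1)^k(Cn^7)^{k(|J|+q)}$ possible values of $t'$.
\end{proof}

\subsection{The pilot for mixtures}
This is the minimum complexity estimator of Barron and Cover \cite{BaCo}.

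\begin{lem}\label{mdl}
There is an estimator $g_0$, based on $n_1=\lceil n/2\rceil$ observations, which satisfies \eqref{pilot2} whenever $E\|Y\|^2\le e^\tau$.
\end{lem}

\begin{proof}
Since $h^2\le2$, only the models with $D_{(k,J)}\le n$ matter. Take the union of their nets. To an element $t$ of the net of $\cS_{(k,J)}$, give the weight $x_t=CD_{(k,J)}L$. For $C$ large enough, $\sum_te^{-x_t}\le1$. Let $g_0$ maximize $\sum_{i\le n_1}\log t(Y_i|X_i)-2x_t$. We have $E\sqrt{t/s_0}=1-h^2(s_0,t)/2$, so
$$E\sum_t\exp\Big(-x_t+\frac12\sum_{i\le n_1}\log\frac{t}{s_0}(Y_i|X_i)+\frac{n_1}2h^2(s_0,t)\Big)\le1.$$
Keep only the term $t=g_0$, and use Jensen's inequality and the definition of $g_0$. This gives
$$n_1E\,h^2(s_0,g_0)\le\min_t\{n_1KL(s_0,t)+2x_t\}.$$
By Lemma \ref{net}, the right-hand side is at most $C(\Lambda(s_0)+e^\tau)$.
\end{proof}

\subsection{The maximum likelihood estimator in the lower bound}

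\begin{lem}\label{mle}
In the proof of Theorem \ref{lower}, let $s_0=s_\omega$. Then $KL(s_0,t)\le C\log n$ for every word $\omega'$ and every $t\in\cS_{(2,J_{\omega'})}$. Moreover, $E\,KL(s_0,\hat s_{(2,J_\omega)})\le Cd\log^2(n)/n$.
\end{lem}

\begin{proof}
The means of $t$ are bounded by $2A$, so $\log(s_0/t)\le C(A^2+y^2)$. This gives the first claim. For $u>0$,
$$u-1-\log u\le C\big(1+\log_+(1/u)\big)(\sqrt u-1)^2.$$
Apply this to $u=t/s_0$, and integrate against $s_0$ separately on $|y|\le2A$ and on $|y|>2A$. On the second set, use that $(\sqrt t-\sqrt{s_0})^2\le s_0$ where $t\le s_0$. We get
\begin{equation}\label{klh}
KL(s_0,t)\le C\log n\,\big(h^2(s_0,t)+1/n\big).
\end{equation}

Let $\hat s=\hat s_{(2,J_\omega)}$, and let $t'$ be its approximation from Lemma \ref{net}. Then $h^2(\hat s,t')\le KL(\hat s,t')\le C\log(n)/n$. Outside an event of probability at most $1/n$, all the $|Y_i|$ are at most $2A$, and then
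$$\prod_it'(Y_i|X_i)\ge n^{-C}\prod_i\hat s(Y_i|X_i)\ge n^{-C}\prod_is_0(Y_i|X_i).$$
For a fixed $t'$, Markov's inequality for the square root of the likelihood ratio shows that the resulting inequality has probability at most $n^{C/2}e^{-nh^2(s_0,t')/2}$. A union bound over the $n^{Cd}$ points of the net gives $E\,h^2(s_0,\hat s)\le Cd\log(n)/n$. We conclude with \eqref{klh}.
\end{proof}

\end{document}
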